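# Bregman Deviations without Nuisance Parameters: A Dual Method of Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of mixtures gives time-uniform confidence sets for the whole parameter of an exponential family. Projecting these sets onto a parameter of interest costs $\frac12\log n$ per nuisance coordinate. We remove this cost with a dual construction, which shifts the sufficient statistic instead of the parameter. It yields convex, non-asymptotic confidence sequences for linear functions of the natural parameter. They involve neither the nuisance, which may be infinite-dimensional, nor the log-partition function. We give explicit formulas for odds ratios, log-linear contrasts and Gaussian precision matrices. In regular families the Bregman threshold matches the integral test for the law of the iterated logarithm, and the error probability tends to its nominal value as the mixture is dilated. A companion inequality makes exact conditional tests of additive statistics time-uniform, without regularity conditions. Finally, we obtain valid and asymptotically efficient confidence sequences for regression with an unknown log-partition function, and a joint deviation bound for change detection.

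## 1. Introduction

A confidence sequence is a sequence of sets that contains an unknown quantity at all sample sizes simultaneously, with probability at least $1-\delta$. The standard constructions apply Ville's inequality to a mixture of likelihood ratios (Robbins, 1970; Howard et al., 2021). Chowdhury et al. (2023) carried this out for generic $d$-dimensional exponential families. They bound the Bregman deviation of a regularized estimate by $\log(1/\delta)$ plus an information gain of order $\frac d2\log n$.

Most questions concern only part of the parameter. A stratified trial, for instance, has one odds ratio of interest and one baseline rate per stratum. At a fixed sample size the classical remedy is to condition on the sufficient statistic of the nuisance (Lehmann and Romano, 2005, Chapter 4). This gives Fisher's exact test, permutation tests and conditional logistic regression.

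Conditioning does not combine well with Ville's inequality. Hao and Grünwald (2024) show that the conditional likelihood ratio is asymptotically the best e-variable, but that it is usually not valid under optional stopping. Universal inference (Wasserman et al., 2020) is valid, but they show that it loses $\frac12\log n$ per nuisance coordinate. The nuisance can be removed exactly when a suitable group acts on the model (Lai, 1976; Pérez-Ortiz et al., 2024).

Without such a group, even a $2\times2$ table is delicate. Wald (1947) conditions within pairs, which keeps 22% of the information when the success rates are $0.9$ and $0.1$. Turner and Grünwald (2023) obtain one-sided bounds for the odds ratio. Wang et al. (2026) either condition within batches, or pool the batches and renormalize every increment by its worst-case expectation.

We start from a different likelihood ratio. Write the density of the sufficient statistic $S_n$ as $p_{n,\theta}(y)=H_n(y)e^{\langle\theta,y\rangle-n\mathcal L(\theta)}$, and compare

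$$
\frac{p_{n,\theta+\lambda}(S_n)}{p_{n,\theta}(S_n)}=e^{\langle\lambda,S_n\rangle-n\mathcal L(\theta+\lambda)+n\mathcal L(\theta)}
\qquad\text{with}\qquad
\frac{p_{n,\theta}(S_n-z)}{p_{n,\theta}(S_n)}=e^{-\langle\theta,z\rangle}\frac{H_n(S_n-z)}{H_n(S_n)}.
$$

The usual method mixes the first ratio over $\lambda$. We mix the second over $z$. It depends on $\theta$ only through $\langle\theta,z\rangle$, so shifts along the coordinates of interest never involve the nuisance. It also obeys the same time-uniform bound as the first.

**Outline and contributions.** Section 2 fixes the model. Section 3 proves the main inequality (Theorem 3), makes it explicit for classical models, and gives its counterpart for conditional p-values (Theorem 5). Section 4 shows that the resulting threshold has optimal growth (Theorem 6) and that the level $\delta$ is attained in the limit (Theorem 8). Sections 5 and 6 address two questions left open by Chowdhury et al. (2023): inference when the log-partition function is unknown (Theorem 10), and a joint bound for change detection (Theorem 11).

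## 2. Exponential Families and Conditioning

**Exponential families with nuisance.** The observations $X_1,X_2,\dots$ are independent, with densities

$$
h_i(x)\exp\big(\langle\psi,F_i(x)\rangle+\eta(G_i(x))-\mathcal L_i(\theta)\big),\qquad\theta=(\psi,\eta)\in\Theta .
$$

The parameter of interest is $\psi\in\mathbb R^k$. The features $F_i$ take values in $\mathbb G=\mathbb Z^k$ or $\mathbb G=\mathbb R^k$, equipped with counting or Lebesgue measure. The features $G_i$ take values in a standard Borel commutative semigroup, on which the nuisance $\eta$ is a measurable additive function. This covers linear forms on $\mathbb R^{d-k}$, as well as one parameter for each of infinitely many strata. Put

$$
T_n=\sum_{i\le n}F_i(X_i),\qquad U_n=\sum_{i\le n}G_i(X_i).
$$

**The conditional family.** By factorization, the law of $T_n$ given $U_n$ is proportional to $e^{\langle\psi,t\rangle}H_n(dt,U_n)$, for a kernel $H_n$ that does not depend on $\theta$.

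**Assumption 1.** For $n\ge n_0$, this kernel has a density $H_n(t,u)$ on $\mathbb G$.

The assumption always holds when $\mathbb G=\mathbb Z^k$. We write the conditional density as

$$
f_{n,\psi}(t)=H_n(t,U_n)\,e^{\langle\psi,t\rangle-\mathcal K_n(\psi)} .
$$

The Bregman divergence of a convex function $\mathcal L$ is $\mathcal B_{\mathcal L}(\theta',\theta)=\mathcal L(\theta')-\mathcal L(\theta)-\langle\theta'-\theta,\nabla\mathcal L(\theta)\rangle$. We write $\varphi_\Sigma$ for the density of $\mathcal N(0,\Sigma)$, and $\delta\in(0,1)$ throughout.

**Past and future.** Let $\mathcal G_n=\sigma(T_j-T_n,\,U_j:\ j\ge n)$. These variables are functions of $U_n$ and of the later observations. Therefore

$$
\text{the law of }T_n\text{ given }\mathcal G_n\text{ equals its law given }U_n.\tag{1}
$$

Our time-uniform arguments rest on this property.

## 3. Time-uniform Concentration without Nuisance

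### 3.1 A dual deviation inequality

**Definition 2 (Dual mixture).** For a probability measure $\rho$ on $\mathbb G$ and $n\ge n_0$, let

$$
R_n(z)=\frac{H_n(T_n-z,U_n)}{H_n(T_n,U_n)},\qquad
M_n(\psi)=\int e^{-\langle\psi,z\rangle}R_n(z)\,\rho(dz).
$$

The denominator is almost surely positive. Whenever $\mathcal K_n(\psi)$ is finite,

$$
M_n(\psi)=\frac{(\rho*f_{n,\psi})(T_n)}{f_{n,\psi}(T_n)}.\tag{2}
$$

**Theorem 3 (Main result: dual method of mixtures).** Under Assumption 1, the sets

$$
\Psi_n(\delta)=\{\psi\in\mathbb R^k:\ M_n(\psi)<1/\delta\}
$$

are convex, and for every $(\psi,\eta)\in\Theta$,

$$
\mathbb P_{\psi,\eta}\big[\exists n\ge n_0:\ \psi\notin\Psi_n(\delta)\big]\le\delta .
$$

**Bregman form.** Suppose that the conditional maximum likelihood estimate $\bar\psi_n$ exists, so that $\nabla\mathcal K_n(\bar\psi_n)=T_n$. By (2), membership in $\Psi_n(\delta)$ reads

$$
\mathcal B_{\mathcal K_n}(\psi,\bar\psi_n)<\log\frac1\delta+\gamma_n^\star(\psi),\qquad
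\gamma_n^\star(\psi)=\log\frac{f_{n,\bar\psi_n}(T_n)}{(\rho*f_{n,\psi})(T_n)} .
$$

We call $\gamma_n^\star$ the *dual information gain*. It compares two $k$-dimensional densities, however large the nuisance is. Computing $\Psi_n(\delta)$ requires neither $\mathcal K_n$ nor $\bar\psi_n$.

**Comparison with prior work.** For Brownian motion, (2) is the method of images (Daniels, 1982; Lerche, 1986), which time inversion turns into the mixtures of Robbins and Siegmund (1970). Likelihood ratios in reversed time appear in Siegmund (1985). Manole and Ramdas (2023) build confidence sequences from reverse submartingales. For fair coins and $z=1$, $R_n(z)$ is the backward supermartingale of Barber and Candès (2015). Our contribution is to use shifts to eliminate nuisance parameters exactly, and to show that the resulting sets are sharp.

Forward supermartingales in the data filtration cannot do this in general. Consider multinomial $2\times2$ tables with a given log odds ratio $\psi$. Probabilities proportional to $(1,\epsilon,\epsilon,e^\psi\epsilon^2)$ approach the point mass on the first cell, and the other cells are similar. So a process that is a nonnegative supermartingale under all these laws can never increase.

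One can also avoid the nuisance dimension by computing exact intervals on a geometric grid of times, with a Bonferroni correction. That approach ignores the data between grid points and pays for a union bound. Theorem 3 improves on it in the way that mixtures improve on peeling.

**Application to bandits.** Consider $K$ independent streams with parameters $(\psi_j,\eta_j)$ and ratios $R_{j,n}$. Let $\phi=\sum_ja_j\psi_j$ with integers $a_j$, for example the difference between two arms. The next bound holds for all sample sizes at once, so the arms may be sampled adaptively.

**Corollary 4.** Let $\beta\in(0,1)$. With probability at least $1-\delta$, for all $n_1,\dots,n_K\ge n_0$,

$$
\int\Big(e^{-\langle\phi,z\rangle}\prod_{j=1}^KR_{j,n_j}(a_jz)\Big)^{\beta}\rho(dz)<\frac1{\delta(1-\beta)^K}.
$$

*Proof.* Let $V_j(z)=\sup_ne^{-a_j\langle\psi_j,z\rangle}R_{j,n}(a_jz)$. Theorem 3 with a point mass gives $\mathbb P[V_j(z)>x]\le1/x$, and hence $\mathbb EV_j(z)^\beta\le1/(1-\beta)$. By independence and Tonelli's theorem, $\int\prod_jV_j^\beta\,d\rho$ has mean at most $(1-\beta)^{-K}$. Apply Markov's inequality. ∎

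### 3.2 Specification to classical models

Table 1 lists $R_n(z)$. Each entry is zero when the shifted statistic is outside its support. Group and stratum labels are fixed in advance.

**Table 1.** Ratios defining the confidence sets of Theorem 3.

| Model | $\psi$ | $R_n(z)$ |
|---|---|---|
| Multinomial with counts $N_j$ | $\sum_ja_j\log p_j$ | $\prod_jN_j!/(N_j-za_j)!$ |
| Two Bernoulli samples with cell counts $N_{jl}$ | log odds ratio | $\dfrac{N_{11}!\,N_{12}!\,N_{21}!\,N_{22}!}{(N_{11}-z)!\,(N_{12}+z)!\,(N_{21}+z)!\,(N_{22}-z)!}$ |
| Stratified $2\times2$ tables | common log odds ratio | $[x^{T_n-z}]P(x)\,/\,[x^{T_n}]P(x)$ |
| Two exponential samples with sizes $n_j$ and sums $E_j$ | rate difference $\lambda_2-\lambda_1$ | $(1-z/E_1)^{n_1-1}(1+z/E_2)^{n_2-1}$ |
| $\mathcal N(\mu,\Omega^{-1})$ on $\mathbb R^p$, $n>p$ | $\operatorname{tr}(A\Omega)$ | $\big(\det(\mathsf S_n+2zA)/\det\mathsf S_n\big)^{(n-p-2)/2}$ |

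**Multinomial.** Here $a$ is a vector of coprime integers with sum zero. Choose an integer vector $b$ with $\langle a,b\rangle=1$, and set $T_n=\langle b,N\rangle$ and $U_n=N-T_na$. Then $\langle N,\log p\rangle=\psi T_n+\langle U_n,\log p\rangle$, and $H_n$ is the multinomial coefficient. This covers interactions of every order in a contingency table, with no enumeration of tables.

**Two samples and strata.** Let $T_n$ count the successes in the first group. If stratum $j$ has group sizes $n_{j1},n_{j2}$ and $u_j$ successes, then $H_n(t,U_n)$ is the coefficient of $x^t$ in

$$
P(x)=\prod_j\sum_l\binom{n_{j1}}{l}\binom{n_{j2}}{u_j-l}x^l .
$$

The number of strata may grow with $n$. A single stratum gives the second row.

**Exponential.** Take $T_n=E_1$ and $U_n=E_1+E_2$. Taking logarithms of the data gives the same formula for two Pareto exponents.

**Gaussian.** Here $A\ne0$ is symmetric and $\mathsf S_n$ is the centered scatter matrix. With $Q=\sum_iX_iX_i^\top$, take $T_n=-\operatorname{tr}(AQ)/(2\operatorname{tr}A^2)$ and $U_n=(\sum_iX_i,\ Q+2T_nA)$. The formula follows from the Wishart density.

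### 3.3 Proof of Theorem 3

The function $M_n$ is a positive mixture of exponentials in $\psi$, so it is convex. For coverage, fix the true parameter and a horizon $N$, and write $f_n=f_{n,\psi}$.

**Step 1: Last visit.** For $n_0\le n\le N$, define the random sets

$$
B_n=\{t:\ f_n(t)\le\delta\,(\rho*f_n)(t)\},\qquad
C_n=\{t\in B_n:\ t+T_j-T_n\notin B_j\ \text{ for all }n<j\le N\}.
$$

By (2), $\psi\notin\Psi_n(\delta)$ means that $T_n\in B_n$. The event $\{T_n\in C_n\}$ says that $n$ is the last such time up to $N$. The set $C_n$ is determined by $\mathcal G_n$.

**Step 2: Change of starting point.** Let $Z\sim\rho$ be independent of the data. By (1), given $\mathcal G_n$, the variable $T_n$ has density $f_n$ and $T_n+Z$ has density $\rho*f_n$. Since $C_n\subset B_n$,

$$
\mathbb P[T_n\in C_n]=\mathbb E\int_{C_n}f_n\le\delta\,\mathbb E\int_{C_n}\rho*f_n=\delta\,\mathbb P[T_n+Z\in C_n].
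$$

**Step 3: Conclusion.** The event $\{T_n+Z\in C_n\}$ says that $n$ is the last index $j\le N$ with $T_j+Z\in B_j$. These events are disjoint. Summing over $n$ gives $\mathbb P[\exists n\in[n_0,N]:T_n\in B_n]\le\delta$. Let $N\to\infty$. ∎

The coverage argument used only (1) and (2).

### 3.4 Exact conditional tests are time-uniform

A permutation statistic for real-valued data has neither a density nor a lattice law. The following variant needs neither.

**Theorem 5.** Let $(T_n,U_n)$ be any process satisfying (1), with $T_n$ real. Let $\bar F_n(t)=\mathbb P[T_n>t\mid U_n]$, let $m_n$ be a conditional median of $T_n$, and put $D_n=T_n-m_n$. For every positive nonincreasing probability density $r$ on $(0,\infty)$,

$$
\mathbb P\Big[\exists n,\ \exists\epsilon\in(0,1]:\quad D_n>0\ \text{ and }\ \bar F_n(T_n-\epsilon D_n)\le\frac{\delta\epsilon}4\,D_n\,r(D_n)\Big]\le\delta .
$$

The proof is in Appendix A. One admissible choice is $x\,r(x)=(2+|\log x|)^{-2}$. An exact conditional test of an additive statistic may therefore be repeated after every observation. It suffices to shrink the observed deviation by the factor $1-\epsilon$ and to test at level $\delta\epsilon/\big(4(2+|\log D_n|)^2\big)$. No constant depends on the model or on the nuisance.

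## 4. Sharpness

**Regular families.** Consider i.i.d. observations and a $d$-dimensional parameter. Let $\Theta$ be the interior of the domain of $\mathcal L$, suppose that $\Sigma=\nabla^2\mathcal L\succ0$, and put $S_n=(T_n,U_n)$. We call the family *regular* if one of the following holds:

- $S_1$ is $\mathbb Z^d$-valued, and the differences of its support points generate $\mathbb Z^d$.
- Some $S_{n_0}$ has Lebesgue densities that are bounded uniformly over compact sets of parameters.

Let $\hat\theta_n=(\hat\psi_n,\hat\eta_n)$ be the maximum likelihood estimate. The profile Bregman deviation and the efficient information are

$$
\mathcal B_n(\psi)=n\inf_\eta\mathcal B_{\mathcal L}\big((\psi,\eta),\hat\theta_n\big),\qquad
J=\Sigma_{\psi\psi}-\Sigma_{\psi\eta}\Sigma_{\eta\eta}^{-1}\Sigma_{\eta\psi}.
$$

**The threshold.** Fix $\varepsilon>0$ and give $\rho$ the density on $\mathbb G$

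$$
\rho(z)\propto\frac1{(3+|z|)^k\,w(3+|z|)},\qquad w(y)=\log y\,(\log\log y)^{1+\varepsilon}.\tag{3}
$$

**Theorem 6.** Consider a regular family and the mixture (3).

(a) For every compact $\mathcal C\subset\Theta$ there is a constant $C$ such that, whenever $\hat\theta_n\in\mathcal C$, $\delta\le1/2$ and $n\ge C\log(1/\delta)$,

$$
\Psi_n(\delta)\subset\Big\{\psi:\ \mathcal B_n(\psi)\le x+\frac k2\log x+C\Big\},\qquad
x=\log\frac1\delta+\log\log n+(1+\varepsilon)\log\log\log n .
$$

(b) At the true parameter, for every $C$, almost surely

$$
\mathcal B_n(\psi)>\log\log n+(1+k/2)\log\log\log n+C\quad\text{infinitely often}.
$$

So no confidence sequence satisfies (a) with $\varepsilon=0$.

Projecting the sets of Chowdhury et al. (2023) gives the threshold $\log(1/\delta)+\frac d2\log n+O(1)$. In (a), no growing term depends on $d$. Part (b) follows from the classical integral test. Both parts are proved in Appendix B.

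**The level.** We next show that the bound $\delta$ is asymptotically an equality. The nuisance need not be finite-dimensional.

**Assumption 7 (Conditional local normality at $\theta$).** There are a matrix $J\succ0$ and $U_n$-measurable vectors $m_n$ such that, for every bounded sequence $v_n\in\mathbb R^k$,

$$
\sup_{t\in\mathbb G}\Big|n^{k/2}f_{n,\psi+v_n/\sqrt n}(t)-\varphi_J\Big(\frac{t-m_n}{\sqrt n}-Jv_n\Big)\Big|\to0\quad\text{in }\mathbb P_\theta\text{-probability}.
$$

Let $Z$ have a law $\rho$ on $\mathbb R^k$ with $\rho(\{0\})=0$. Build $M_n^c$ and $\Psi_n^c$ from the law of $\sqrt c\,Z$, rounded down coordinatewise if $\mathbb G=\mathbb Z^k$. The parameter $c$ sets the sample sizes at which the sets are tightest.

**Theorem 8.** Let Assumption 7 hold, and let $W$ be a Brownian motion with covariance $J$. As $c\to\infty$, jointly in law for any finitely many $s>0$ and $v\in\mathbb R^k$,

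$$
M^c_{\lceil cs\rceil}\Big(\psi+\frac v{\sqrt c}\Big)\ \Longrightarrow\ \mathfrak M_s(v)=\frac{(\rho*\varphi_{sJ})(W_s-sJv)}{\varphi_{sJ}(W_s-sJv)} .
$$

Moreover,

$$
\lim_{c\to\infty}\mathbb P_\theta\big[\exists n\ge n_0:\ \psi\notin\Psi_n^c(\delta)\big]=\delta .
$$

The limiting confidence sets are deterministic convex sets translated by $J^{-1}W_s/s$, an estimator with covariance $(sJ)^{-1}$. They are the sets one would use in the Gaussian experiment with known information $J$ and no nuisance, although $J$ is never estimated.

**Proposition 9.** Assumption 7 holds at every parameter of a regular family, with $J$ the efficient information. It also holds for stratified $2\times2$ tables, with any number of strata, whenever $\operatorname{Var}(T_n\mid U_n)/n\to J>0$ in probability.

Both results are proved in Appendix C.

## 5. Application: An Unknown Log-Partition Function

Let $(A_i,Y_i)$ be i.i.d. covariates and responses in standard Borel spaces. Suppose that $Y$ given $A=a$ has law

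$$
\exp\big(\langle\psi,F(a,y)\rangle-\mathcal L(\psi,a)\big)\,h(dy),
$$

where $F$ is known, bounded and $\mathbb R^k$-valued. The finite measure $h$ is unknown, and so are $\mathcal L$ and the law of $A$. The choice $F(a,y)=ay$ gives a generalized linear model whose response family and canonical link are unspecified.

Following Kalbfleisch (1978), let $U_n$ consist of the unordered covariates and the unordered responses. Given $U_n$, the sum $\sum_iF(A_i,Y_i)$ is distributed as $T_n^\sigma=\sum_iF(A_i,Y_{\sigma(i)})$, where the permutation $\sigma$ has weight proportional to $e^{\langle\psi,T_n^\sigma\rangle}$.

To obtain a density, let $T_n=\sum_{i\le n}F(A_i,Y_i)+\xi_n$. Here $\xi$ is a simulated centered Gaussian process with independent increments and covariance $\Gamma_n=\frac n{\log(en)}\mathrm{Id}$. Then (1) holds, and

$$
f_{n,\psi}(t)=\frac{\sum_\sigma e^{\langle\psi,T_n^\sigma\rangle}\varphi_{\Gamma_n}(t-T_n^\sigma)}{\sum_\sigma e^{\langle\psi,T_n^\sigma\rangle}} .
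$$

Define $M_n$ by (2), and $\Psi_n(\delta)$ as before. These sets are randomized, and we do not claim that they are convex.

The nuisance scores are the additive functions $g_1(A)+g_2(Y)$. Let $\tilde F$ be the residual of $F$ after $L^2$ projection onto them. The semiparametric efficient information is $J=\operatorname{Cov}(\tilde F)$.

**Theorem 10.** For every $\psi$, every $h$ and every covariate law,

$$
\mathbb P[\exists n\ge1:\ \psi\notin\Psi_n(\delta)]\le\delta .
$$

If $J\succ0$, then Assumption 7 and the conclusions of Theorem 8 hold with this $J$.

The sets are thus valid at all sample sizes, asymptotically exact and asymptotically efficient, with no smoothness condition on $h$. The proof is in Appendix D.

## 6. Application: A Joint Bound for Change Detection

Consider a regular family with sufficient statistic $S_n$ and base density $H_n$. Write $S_{s+1:n}=S_n-S_s$. Let $G_{1:s:n}$ be the generalized log-likelihood ratio for a change after time $s$, with both parameters unknown.

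Chowdhury et al. (2023) control the two segments separately, paying $\log(2/\delta)$ and an information gain for each. We treat the pre-change parameter as a nuisance. For $s,n-s\ge n_0$, let

$$
M_{s,n}=\int\frac{H_s(S_s+z)\,H_{n-s}(S_{s+1:n}-z)}{H_s(S_s)\,H_{n-s}(S_{s+1:n})}\,\rho(dz),
$$

with $\rho$ given by (3) for $k=d$.

**Theorem 11 (Joint doubly time-uniform bound).** Let $g>0$ satisfy $\sum_{s\ge1}1/g(s)\le1$. If there is no change, then for every $\theta$,

$$
\mathbb P_\theta\big[\exists s,n:\ M_{s,n}\ge g(s)/\delta\big]\le\delta .
$$

For every compact convex $\mathcal C\subset\Theta$ there is a constant $C$ such that, outside this event,

$$
G_{1:s:n}\le x+\frac d2\log x+C,\qquad x=\log\frac{g(s)\,w(m)}\delta,\qquad m=\min(s,n-s),
$$

whenever $m\ge C$ and the maximum likelihood estimates of both segments and of their union lie in $\mathcal C$.

The detector that stops when $M_{s,n}\ge g(s)/\delta$ needs no search over parameters, and its false alarm guarantee needs no compactness. The proof is in Appendix B.

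## 7. Conclusion

Shifting the sufficient statistic gives a time-uniform version of exact conditional inference. It is valid whatever the dimension of the nuisance, and it is asymptotically exact under conditional local normality.

The method shares the limits of conditioning. It applies to linear functions of the natural parameter, and it is uninformative when $U_n$ determines $T_n$. The quantity $1/\max_{j\le n}M_j$ is an anytime-valid p-value, but we do not claim that $M_n$ is an e-process. Adaptive designs beyond Corollary 4, and fast computation of the permutation sums of Section 5, remain open.

## Appendix A. Proof of Theorem 5

**Step 1: Critical values that minimize a risk.** Define $\ell(x)=1$ for $x<0$, and $\ell(x)=\delta\int_0^xr$ for $x\in[0,\infty]$. Let

$$
L_n(t)=\mathbb E[\ell(t-T_n)\mid U_n],\qquad t\in(-\infty,\infty].
$$

This function is lower semicontinuous and right-continuous. It tends to $1$ at $-\infty$ and equals $\delta$ at $+\infty$. It therefore has a smallest minimizer $Q_n\in(-\infty,\infty]$. Infima can be computed over countable sets by right-continuity, so $Q_n$ is $U_n$-measurable.

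**Step 2: These critical values are time-uniform.** Fix $N$. Put $V_n=\min_{n\le j\le N}(Q_j-T_j)$ and $V_{N+1}=\infty$. The variable $a_n=V_{n+1}+T_n$ is $\mathcal G_n$-measurable, and $V_n=\min(a_n,Q_n)-T_n$. By (1) and the minimality of $Q_n$,

$$
\mathbb E[\ell(V_n)\mid\mathcal G_n]=L_n(\min(a_n,Q_n))\le L_n(a_n)=\mathbb E[\ell(V_{n+1})\mid\mathcal G_n].
$$

Hence $\mathbb P[V_1<0]\le\mathbb E\ell(V_1)\le\ell(\infty)=\delta$. Letting $N\to\infty$ gives $\mathbb P[\exists n:T_n>Q_n]\le\delta$.

**Step 3: A small p-value forces a crossing.** Suppose that the event in the theorem occurs for some $n$ and $\epsilon$. Fix the data, and put $q=T_n-\epsilon D_n\ge m_n$ and $\kappa=\delta\epsilon D_nr(D_n)$. Since $xr(x)\le1$, we have $0<\kappa<1$.

Let $T'$ have survival function $\bar F_n$, and let $t\in[T_n,\infty]$. The difference $\ell(t-T')-\ell(q-T')$ is:

- at least $-1$ on $\{T'>q\}$, which has probability at most $\kappa/4$;
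- nonnegative on $\{T'<m_n\}$;
- at least $\delta\int_{q-T'}^{T_n-T'}r\ge\kappa$ on $\{m_n\le T'\le q\}$, which has probability at least $1/2-\kappa/4$.

So $L_n(t)-L_n(q)\ge\kappa(1-\kappa)/4>0$. No $t\ge T_n$ is a minimizer, and thus $Q_n<T_n$. ∎

## Appendix B. Bregman Thresholds in Regular Families

Let $p_{n,\theta}$ be the density of $S_n$. In the Lebesgue case we take its continuous version, which exists for $n\ge2n_0$. We use the local limit theorem (Bhattacharya and Ranga Rao, 1976, Sections 19 and 22): for compact $\mathcal C\subset\Theta$,

$$
\sup_{\theta\in\mathcal C}\ \sup_y\Big|n^{d/2}p_{n,\theta}(y)-\varphi_{\Sigma(\theta)}\Big(\frac{y-n\nabla\mathcal L(\theta)}{\sqrt n}\Big)\Big|\to0 .\tag{4}
$$

Its Fourier proof is uniform on $\mathcal C$. Indeed, the third moments are bounded, and the characteristic function of $S_1$ is jointly continuous with modulus below one off the origin (on the torus, in the lattice case). In the Lebesgue case it also vanishes at infinity uniformly in $\theta$, and its $2n_0$-th power is uniformly bounded in $L^1$ by Plancherel's theorem.

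Below, $C$ denotes constants that depend on the family, $\mathcal C$ and $\varepsilon$. By (4), for $n\ge C$ and $\theta\in\mathcal C$,

$$
p_{n,\theta}\le Cn^{-d/2}\ \text{ everywhere},\qquad p_{n,\theta}(y)\ge n^{-d/2}/C\ \text{ if }|y-n\nabla\mathcal L(\theta)|\le\sqrt n .\tag{5}
$$

### B.1 Proof of Theorem 6(a)

**Step 1: Choice of the nuisance.** By the implicit function theorem and compactness, there are $a>0$ and a compact convex set $\mathcal C'$, with $\mathcal C\subset\mathcal C'\subset\Theta$, for which the following holds. If $|\psi-\hat\psi_n|\le a$, then some $\tilde\theta=(\psi,\tilde\eta)\in\mathcal C'$ satisfies $n\nabla_\eta\mathcal L(\tilde\theta)=U_n$. By convexity, $\tilde\theta$ attains the infimum defining $B=\mathcal B_n(\psi)$.

Let $D=T_n-n\nabla_\psi\mathcal L(\tilde\theta)$. The Hessian of $\mathcal L$ is bounded above and below on $\mathcal C'$, so

$$
B\ge n|\tilde\theta-\hat\theta_n|^2/C,\qquad|D|\le Cn|\tilde\theta-\hat\theta_n|\le C\min(\sqrt{nB},\,n).
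$$

**Step 2: Lower bound on the mixture.** The value $M_n(\psi)$ does not depend on the nuisance, so we may compute it at $\tilde\theta$:

$$
M_n(\psi)=\frac{\int p_{n,\tilde\theta}(T_n-z,U_n)\rho(z)\,dz}{p_{n,\tilde\theta}(S_n)},\qquad p_{n,\tilde\theta}(S_n)=e^{-B}p_{n,\hat\theta_n}(S_n).
$$

Restrict the integral to $|z-D|\le\sqrt n$, a set of measure at least $n^{k/2}/C$. On this set, $3+|z|\le C\min(\sqrt{n(1+B)},\,n)$. Using (3), and (5) on $\mathcal C'$, we obtain

$$
M_n(\psi)\ge\frac{e^B}{C(1+B)^{k/2}w(n)} .
$$

If $\psi\in\Psi_n(\delta)$, then $B-\frac k2\log(1+B)\le x+C$. Hence $B\le x+\frac k2\log x+C$.

**Step 3: Distant parameters.** On the sphere $|\psi-\hat\psi_n|=a$ we have $B\ge na^2/C$. By Step 2, this sphere does not meet $\Psi_n(\delta)$ once $n\ge C\log(1/\delta)$. Also $S_n=n\nabla\mathcal L(\hat\theta_n)$, so (4) gives

$$
M_n(\hat\psi_n)\le\frac{\sup_yp_{n,\hat\theta_n}(y)}{p_{n,\hat\theta_n}(S_n)}<2\le\frac1\delta .
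$$

The convex set $\Psi_n(\delta)$ thus contains $\hat\psi_n$ and lies inside the sphere. ∎

### B.2 Proof of Theorem 6(b)

At the true parameter, let

$$
m_n=n\nabla_\psi\mathcal L+\Sigma_{\psi\eta}\Sigma_{\eta\eta}^{-1}(U_n-n\nabla_\eta\mathcal L).\tag{6}
$$

Then $V_n=J^{-1/2}(T_n-m_n)$ is a centered random walk with identity covariance and moments of all orders. A Taylor expansion and the law of the iterated logarithm give, almost surely,

$$
\mathcal B_n(\psi)=\frac{|V_n|^2}{2n}+O(n|\hat\theta_n-\theta|^3)=\frac{|V_n|^2}{2n}+o(1).
$$

Such a walk can be coupled with a standard Brownian motion $W$ so that $|V_n-W_n|=o(n^{1/3})$ almost surely (Einmahl, 1987).

We now apply the integral test of Kolmogorov, Dvoretzky and Erdős (Itô and McKean, 1965, Section 4.12). For increasing $b$, almost surely $|W_s|^2>2sb(s)$ at arbitrarily large times if $\int^\infty b^{k/2}e^{-b}\,ds/s=\infty$. This integral diverges for

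$$
b(s)=\log\log s+(1+k/2)\log\log\log s+C+1.
$$

Passing to integer times changes $|W_s|^2/(2s)$ by $o(1)$. ∎

### B.3 Proof of Theorem 11

Fix $s$. Apply Theorem 3 with $T_n=S_{s+1:n}$ and $U_n=S_n$. The parameter of interest is the size of the change, here zero, and the conditional base density is $H_s(u-t)H_{n-s}(t)$. This gives $\mathbb P_\theta[\exists n:M_{s,n}\ge g(s)/\delta]\le\delta/g(s)$. Sum over $s$.

For the second claim, let $\hat\theta$ be the pooled estimate, $G=G_{1:s:n}$, and

$$
D=S_{s+1:n}-(n-s)\nabla\mathcal L(\hat\theta)=s\nabla\mathcal L(\hat\theta)-S_s .
$$

The statistic $G$ is the sum of the Bregman deviations of the two segments from $\hat\theta$. The Hessian bounds applied to the shorter segment give $|D|\le C\min(\sqrt{mG},\,m)$.

In $M_{s,n}$ we may replace each $H_j$ by $p_{j,\hat\theta}$. By (5) at the two segment estimates, the denominator is at most $Ce^{-G}(s(n-s))^{-d/2}$. For $|z-D|\le\sqrt m$, the numerator is at least $(s(n-s))^{-d/2}/C$. Hence

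$$
M_{s,n}\ge\frac{e^G}{C(1+G)^{d/2}w(m)},
$$

and the bound follows as in Section B.1. ∎

## Appendix C. Asymptotic Exactness

### C.1 Proof of Theorem 8

**Step 1: Brownian limit.** Fix $0=s_0<s_1<\dots<s_p$. For $j\ge1$, put $n_j=\lceil cs_j\rceil$ and $V_j=(T_{n_j}-m_{n_j})/\sqrt c$. Let $V_0=0$ and $\Delta_j=V_j-V_{j-1}$.

By (1) and Assumption 7 with $v_n=0$, the law of $V_j$ given $\mathcal G_{n_j}$ converges weakly in probability to $\mathcal N(0,s_jJ)$. The later increments $\Delta_{j+1},\dots,\Delta_p$ are $\mathcal G_{n_j}$-measurable. So the vector $(V_j)$ is tight, and in every subsequential limit $V_j\sim\mathcal N(0,s_jJ)$ is independent of the later increments.

In such a limit, let $\chi_j$ be the characteristic function of $(\Delta_j,\dots,\Delta_p)$, with $\chi_{p+1}=1$. Compute the characteristic function of $(V_j,\Delta_{j+1},\dots,\Delta_p)$ once directly and once from $V_j=V_{j-1}+\Delta_j$. This gives

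$$
e^{-s_j\lambda_j^\top J\lambda_j/2}\,\chi_{j+1}(\lambda_{j+1},\dots,\lambda_p)=e^{-s_{j-1}\lambda_j^\top J\lambda_j/2}\,\chi_j(\lambda_j,\dots,\lambda_p).
$$

By backward induction, the limit has the law of $(W_{s_1},\dots,W_{s_p})$.

**Step 2: Convergence of the mixture.** For $n=\lceil cs\rceil$, Assumption 7 with $v_n=v\sqrt{n/c}$ gives, uniformly in $t$,

$$
c^{k/2}f_{n,\psi+v/\sqrt c}(t)=\varphi_{sJ}\Big(\frac{t-m_n}{\sqrt c}-sJv\Big)+o_{\mathbb P}(1).
$$

Convolution with a probability measure preserves the uniform error. Rounding is negligible because $\varphi_{sJ}$ is uniformly continuous. The first claim follows from (2), Step 1 and the continuous mapping theorem.

**Step 3: The Gaussian crossing probability.** The process $\tilde W_u=uW_{1/u}$ is a Brownian motion with covariance $J$, and

$$
N_u:=\mathfrak M_{1/u}(0)=\int\exp\Big(z^\top J^{-1}\tilde W_u-\frac u2z^\top J^{-1}z\Big)\rho(dz)
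$$

is a continuous nonnegative martingale on $(0,\infty)$ with mean one. It tends to $1$ as $u\downarrow0$, by reverse martingale convergence and Blumenthal's zero-one law.

It tends to $0$ as $u\to\infty$. For any $a>0$, the contribution of $|z|>a$ vanishes because $\tilde W_u/u\to0$. So $\mathbb EN_\infty\le\rho(|z|\le a)$ by Fatou's lemma, and we let $a\downarrow0$.

Optional stopping now gives $\mathbb P[\sup_uN_u>1/\delta]=\delta$, as in Robbins and Siegmund (1970). By Step 2, the lower limit of the error probability is at least $\mathbb P[\max_j\mathfrak M_{s_j}(0)>1/\delta]$ for every finite set of times. These probabilities increase to $\delta$ as the times exhaust the positive rationals. Theorem 3 gives the matching upper bound. ∎

### C.2 Proof of Proposition 9

**Regular families.** Let $\theta_n=\theta+(v_n,\,-\Sigma_{\eta\eta}^{-1}\Sigma_{\eta\psi}v_n)/\sqrt n$. Then

$$
n\nabla\mathcal L(\theta_n)=n\nabla\mathcal L(\theta)+\sqrt n\,(Jv_n,0)+O(1).
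$$

By (4), the rescaled density of $(S_n-n\nabla\mathcal L(\theta))/\sqrt n$ under $\theta_n$ is uniformly close to that of $\mathcal N((Jv_n,0),\Sigma)$. By Scheffé's lemma, its second marginal converges in $L^1$ to $\varphi_{\Sigma_{\eta\eta}}$, and the same holds under $\theta$. So at the observed $U_n$, this marginal equals the Gaussian one up to a factor $1+o_{\mathbb P_\theta}(1)$. Dividing the joint density by the marginal gives Assumption 7, with $m_n$ as in (6).

**Strata.** We use two facts recorded in Pitman (1997). Hypergeometric generating polynomials have only real zeros. A sum of independent Bernoulli variables with mean $m$ and variance $\sigma^2$ has a mass function $f$ satisfying

$$
\sup_t\big|\sigma f(t)-\varphi_1((t-m)/\sigma)\big|\le C/\sigma
$$

for an absolute constant $C$.

By the first fact, $f_{n,\psi}$ is the law of such a sum. Tilting by $u$ changes each Bernoulli variance by a factor between $e^{-|u|}$ and $e^{|u|}$, and the derivative of the mean in $u$ is the variance. At $u=v_n/\sqrt n$, the variance is therefore $nJ+o_{\mathbb P}(n)$, and the mean is $\mathbb E[T_n\mid U_n]+\sqrt nJv_n+o_{\mathbb P}(\sqrt n)$. The second fact completes the proof. ∎

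## Appendix D. Proof of Theorem 10

Coverage follows from Section 3.3. The proof of Theorem 8 uses only (1), (2) and Assumption 7, so it remains to check that assumption. The cycle expansion in Step 3 is familiar from the broken sample problem (Bai and Hsing, 2005). Harchaoui et al. (2024) prove related limit theorems for such random permutations.

**Step 1: The efficient score.** Let $\mu,\nu$ be the marginal laws of $A,Y$. Let $q$ be the density of $(A,Y)$ with respect to $\mu\otimes\nu$. Since $F$ is bounded, $\kappa\le q\le1/\kappa$ for some $\kappa\in(0,1)$.

Conditioning a function of $Y$ on $A$, or the reverse, contracts its oscillation by the factor $1-\kappa$. After centering $F$, the equations

$$
g_1(A)=\mathbb E[F-g_2(Y)\mid A],\qquad g_2(Y)=\mathbb E[F-g_1(A)\mid Y]
$$

thus have a bounded solution, by the contraction principle on centered functions. Absorb the mean of $F$ into $g_1$. Then $\tilde F=F-g_1-g_2$ is bounded, and $\mathbb E[\tilde F\mid A]=\mathbb E[\tilde F\mid Y]=0$.

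Write $\tilde F_i=\tilde F(A_i,Y_i)$, and set

$$
m_n=\sum_{i\le n}\big(g_1(A_i)+g_2(Y_i)\big),\qquad Z_n=\frac1{\sqrt n}\sum_{i\le n}\tilde F_i .
$$

For $\zeta\in\mathbb C^k$, let $\chi_n(\zeta)=\mathbb E[e^{\zeta^\top Z_n}\mid U_n]$ and $\chi(\zeta)=e^{\zeta^\top J\zeta/2}$. We claim that

$$
\mathbb E|\chi_n(\zeta)-\chi(\zeta)|=O(n^{-1/5})\quad\text{uniformly over }\zeta=v_n+\mathrm i\lambda,\ |\lambda|\le\log n.\tag{7}
$$

**Step 2: Reduction to permanents.** Let $\Lambda_n=\prod_i(1+\zeta^\top\tilde F_i/\sqrt n)$ and $\hat J_n=n^{-1}\sum_i\tilde F_i\tilde F_i^\top$. Expanding the logarithm gives

$$
\chi(\zeta)\Lambda_n=\exp\Big(\zeta^\top Z_n+\tfrac12\zeta^\top(J-\hat J_n)\zeta+O(n^{-1/2}\log^3n)\Big).
$$

By Hoeffding's inequality, $Z_n$ and $\sqrt n(\hat J_n-J)$ are uniformly sub-Gaussian. The real part of $\zeta$ is bounded, so the Cauchy–Schwarz inequality gives

$$
\mathbb E\big|\chi(\zeta)\Lambda_n-e^{\zeta^\top Z_n}\big|=O(n^{-1/2}\log^3n).
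$$

Since $|\chi(\zeta)|=O(1)$, it suffices to bound $\mathbb E\big|\mathbb E[\Lambda_n\mid U_n]-1\big|$.

Let $q'=q\,(1+\zeta^\top\tilde F/\sqrt n)$. Like $q$, this complex kernel integrates to one in each variable. Let $\mathbb E_0$ denote expectation for i.i.d. pairs with law $\mu\otimes\nu$, and define

$$
\Pi_n(q)=\mathbb E_0\Big[\prod_iq(A_i,Y_i)\,\Big|\,U_n\Big]=\frac1{n!}\sum_\sigma\prod_iq(A_i,Y_{\sigma(i)}).
$$

Bayes' formula gives $\mathbb E[\Lambda_n\mid U_n]=\Pi_n(q')/\Pi_n(q)$. Hence

$$
\mathbb E\big|\mathbb E[\Lambda_n\mid U_n]-1\big|=\mathbb E_0|\Pi_n(q')-\Pi_n(q)|.\tag{8}
$$

**Step 3: Second moments.** Let $q_1,q_2\in\{q,q'\}$. Let $K_1,K_2:L^2(\nu)\to L^2(\mu)$ be the operators with kernels $q_1-1$ and $q_2-1$, and put $\tau_j=\operatorname{tr}\big((K_2^*K_1)^j\big)$. By symmetry,

$$
\mathbb E_0\big[\Pi_n(q_1)\overline{\Pi_n(q_2)}\big]=\frac1{n!}\sum_\sigma\mathbb E_0\prod_iq_1(A_i,Y_i)\,\overline{q_2}(A_i,Y_{\sigma(i)}).
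$$

Each expectation factors over the cycles of $\sigma$. A cycle of length $j$ contributes $1+\tau_j$, because $q_1-1$ and $q_2-1$ integrate to zero in each variable. The exponential formula shows that the displayed quantity is the coefficient of $x^n$ in

$$
\frac{\Phi(x)}{1-x},\qquad\Phi(x)=\exp\Big(\sum_{j\ge1}\frac{\tau_jx^j}j\Big).
$$

It is therefore the sum of the Taylor coefficients of $\Phi$ up to order $n$.

The kernel $(q-\kappa)/(1-\kappa)$ is doubly stochastic, so the operator with kernel $q-1$ has norm at most $1-\kappa$. Also $\|q'-q\|_\infty\le Ce_n$, where $e_n=n^{-1/2}\log n$. For large $n$, both $K_1$ and $K_2$ thus have operator norm at most $b=1-\kappa/2$ and bounded Hilbert–Schmidt norm. It follows that $|\tau_j|\le Cb^{2j}$. Telescoping the product shows that $\tau_j$ is within $Cjb^{2j}e_n$ of its value at $q_1=q_2=q$.

On the circle $|x|=1/b$, the function $\Phi$ is consequently within $Ce_n$ of its value at $q_1=q_2=q$. By Cauchy's estimate, the $l$-th Taylor coefficients differ by at most $Ce_nb^l$. So the four inner products differ by $O(e_n)$, and

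$$
\mathbb E_0|\Pi_n(q')-\Pi_n(q)|^2=O(e_n).
$$

Together with (8), this proves (7).

**Step 4: Fourier inversion.** Under the density $f_{n,\psi+v_n/\sqrt n}$, the characteristic function of $(T_n-m_n)/\sqrt n$ is

$$
\frac{\chi_n(v_n+\mathrm i\lambda)}{\chi_n(v_n)}\exp\Big(-\frac{|\lambda|^2}{2\log(en)}\Big).
$$

The first factor has modulus at most one, so the integral of the modulus over $|\lambda|>\log n$ tends to zero. On $|\lambda|\le\log n$ we apply (7) and Fubini's theorem. The case $\lambda=0$ of (7) controls the denominator.

Hence the $L^1(d\lambda)$ distance between this function and $\exp(\mathrm i\lambda^\top Jv_n-\lambda^\top J\lambda/2)$ tends to zero in probability. Fourier inversion gives the uniform convergence required by Assumption 7. ∎
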